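\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[top=1.2in,bottom=1.3in,left=1.3in,right=1.3in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\sT}{\mathscr{T}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\hn}{{\widehat n}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
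\DeclareMathOperator{\diag}{diag}

\title{Hot-SVD for Most Unitary Transforms:\\ An Inverse Theorem for Tubal Tucker Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to constant factors in the ranks, which tubal tensors Hot-SVD can compress under a typical unitary transform. They are those whose frontal slices lie near a single linear space of the same form as a tangent space of the Tucker manifold.
Let the order be $N\ge2$ and the tube length be $p$. Such a space of size $\bs$ yields an approximation of tubal multilinear rank at most $2\bs$ under every transform. Conversely, for $0<\delta<1$ and any integer $\gamma\ge50/\delta^2$, the best space of size $\gamma\br$ matches the optimal squared error at tubal rank $\br$ within the factor $1/(1-\delta)$, except for a set of transforms of Haar measure at most $e^{-\delta\gamma p/96}$.
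We then describe what rarer transforms can do. If $1\le q\le p/4$ linear combinations of the slices are stored exactly, the transforms that at rank $\br$ have less than $\eps$ times the error of the best space of size $256\br$ have measure at most $(C\eps)^{cqp}$.
No constant depends on the order, the dimensions, or the ranks, and the orders $\gamma p$ and $qp$ of the exponents are optimal for large $p$. We give consequences for the t-product with randomly ordered slices, and for fast transforms applied to tubes in a random basis.
\end{abstract}

\section{Introduction}

The t-product \cite{KM} and its extension to a general invertible transform $L$ \cite{KKA} make it possible to compute with a tensor as with a matrix of tubes. When $L$ is a multiple of a unitary matrix, the truncated t-SVD is optimal \cite{KHAN}. Wang and Yang \cite{WY} carried the higher-order SVD \cite{DDV} into this setting. Their decomposition, Hot-SVD, applies to tubal tensors of any order $N$, and its truncations are within the factor $\sqrt N$ of the best tubal Tucker approximation. It is now known which transforms and algebras admit an Eckart--Young theorem \cite{Mor,HK}, and that $\sqrt N$ is tight already for tubes of length one \cite{FG}.

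These results compare a truncation with the best approximation \emph{for the same transform}. They do not say when that approximation is good, or how much of its quality is due to $L$. For third-order tensors, Kilmer, Horesh, Avron and Newman \cite{KHAN} proved that every unitary transform does at least as well as the matrix SVD of the flattened data, and they gave a comparison with HOSVD. The experiments in \cite{WY} show smaller errors for Hot-SVD than for HOSVD, and Newman and Keegan \cite{NK} obtain further gains for third-order tensors by fitting $L$ to the data. We ask for a converse. What structure must a tensor have if tubal compression works for many transforms?

We answer this with a format that involves no transform. All $p$ frontal slices are approximated in one \emph{tangent-type space}
\[
\sT=U_1\otimes\cdots\otimes U_N+\sum_{n=1}^N\CC^{I_n}\otimes W_n,\qquad W_n\subset\bigotimes_{m\ne n}U_m,
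\]
where $U_n$ and $W_n$ have dimension at most $s_n$. Let $\tau_{\bs}(\cA)$ be the least error of this format, and let $e_{\br}(\cA;L)$ be the least error at tubal multilinear rank $\br$ under $L$. For $0<\delta<1$ and an integer $\gamma\ge50/\delta^2$, Theorem~\ref{thm:generic} gives
\[
e_{2\gamma\br}(\cA;L')\ \le\ \tau_{\gamma\br}(\cA)\ \le\ (1-\delta)^{-1/2}\,e_{\br}(\cA;L)
\]
for every unitary $L'$ and all unitary $L$ outside a set of Haar measure at most $e^{-\delta\gamma p/96}$. Up to a constant factor in the ranks, a typical transform is therefore no better than the worst one. Its advantage over HOSVD, which can be unbounded, is accounted for by the terms $\CC^{I_n}\otimes W_n$. Unlike the error bounds of \cite{WY}, this comparison has no dependence on $N$.

We then turn to transforms that are rare. Theorem~\ref{thm:inverse} implies that if a set of transforms of measure at least $e^{-qp}$ achieves a given error at rank $\br$, where $1\le q\le p/4$, then a comparable error is achieved with no transform: one stores $q$ linear combinations of the slices and places the rest in a tangent-type space of size $256\br$. The theorem gives a small-ball estimate at every error level, and it has a converse valid for every tensor. As an application, if the tubes are written in a random basis, then even a data-dependent transform made of $O(p\log p)$ plane rotations is matched in this way with $q=O(\log^2p)$, up to an additive relative error $p^{-O(1)}$.

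The proofs rest on a system of weights, one for each mode, one for the complement of each mode, and one for the tubes. We balance all of them at once by a fixed point argument. The weighted tensor is at least as large as the error of the tangent-type format, and it has little correlation with low-rank tensors under a random transform. The weighted pieces are subordinate to a partition of the identity, which is why $N$ does not enter the constants. Remarks~\ref{rem:credit} and~\ref{rem:slice} describe the earlier ideas on which this builds.

The results have content when $p$ is larger than the factor by which the ranks are enlarged. They compare ranks, and are not comparisons at equal storage. They cannot hold for one prescribed transform such as the DFT, since each transform is exact on some tensors that are far from the tangent-type format.

Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:weights} constructs the weights. Typical transforms are treated in Section~\ref{sec:generic}, and the inverse theorem is proved in Section~\ref{sec:inverse}. Section~\ref{sec:comp} concerns fast transforms. Section~\ref{sec:examples} contains examples showing sharpness, and Section~\ref{sec:con} concludes.

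\section{Preliminaries}\label{sec:pre}

Throughout, $N\ge2$ and $\HH=\CC^{I_1}\otimes\cdots\otimes\CC^{I_N}$. A tubal tensor $\cA\in\CC_p^{I_1\times\cdots\times I_N}$ is an element of $\HH\otimes\CC^p$, with frontal slices $\cA^{(1)},\dots,\cA^{(p)}\in\HH$. We call the tube direction mode $0$ and put $\hn=\{1,\dots,N\}\setminus\{n\}$. Unless stated otherwise, mode indices range over $1,\dots,N$. The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$. Projectors are orthogonal, and $P^\perp=I-P$.

An operator on some of the modes acts as the identity on the others. In particular, for $Z\in\CC^{p\times p}$ we have $(Z\cA)^{(j)}=\sum_kZ_{jk}\cA^{(k)}$, so $L\cA$ is the tensor in the transform domain.

For a set $J$ of modes, let $\Gamma_J(\cA)=MM^H$, where $M$ is the ordinary matricization of $\cA$ whose rows are indexed by the modes in $J$. If $K$ acts on these modes, then
\begin{equation}\label{eq:gram}
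\Gamma_J(K\cA)=K\Gamma_J(\cA)K^H,\qquad \|K\cA\|^2=\tr\bigl(K\Gamma_J(\cA)K^H\bigr).
\end{equation}

The vectors $\br=(r_n)$ and $\bs=(s_n)$ have positive integer entries. Let $\sM_{\br}$ be the set of $X\in\HH$ with $\rank X_{(n)}\le r_n$ for all $n$. It is closed, it is invariant under scalar multiplication, and $\sM_{\br}+\sM_{\br}\subset\sM_{2\br}$.

\begin{definition}
For a unitary $L\in\CC^{p\times p}$, let
\[
e_{\br}(\cA;L)^2=\sum_{j=1}^p\dist\bigl((L\cA)^{(j)},\sM_{\br}\bigr)^2 .
\]
For $0\le q\le p$, let $e_{\br,q}(\cA;L)^2$ be the same sum without its $q$ largest terms.
\end{definition}

Tubal mode products act slice by slice in the transform domain. Hence $e_{\br}(\cA;L)$ is the least error of an approximation $\mathcal S*_1\mathcal U_1\cdots*_N\mathcal U_N$ with a core of size at most $\br$. Multiplying $L$ by a nonzero scalar does not change this class of approximations. The quantity $e_{\br,q}\le e_{\br}$ allows $q$ transformed slices to remain untruncated.

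\begin{theorem}[{\cite[Section 5]{WY}}]\label{thm:WY}
For unitary $L$, the truncated and the sequentially truncated Hot-SVD of size $\br$ have errors between $e_{\br}(\cA;L)$ and $\sqrt N\,e_{\br}(\cA;L)$.
\end{theorem}

\begin{definition}
A tangent-type space of size $\bs$ is a subspace of $\HH$ of the form
\[
\sT=U_1\otimes\cdots\otimes U_N+\sum_{n=1}^N\CC^{I_n}\otimes W_n,
\]
where $U_n\subset\CC^{I_n}$ and $W_n\subset\bigotimes_{m\ne n}U_m$ have dimension at most $s_n$, and the factor $\CC^{I_n}$ occupies mode $n$. We put
\[
\tau_{\bs}(\cA)^2=\min_{\sT}\sum_{k=1}^p\dist(\cA^{(k)},\sT)^2,\qquad
\tau_{\bs,q}(\cA)=\min_{\Pi}\tau_{\bs}(\Pi^\perp\cA),
\]
where $\Pi$ ranges over the projectors on $\CC^p$ of rank at most $q$.
\end{definition}

The tangent spaces of the manifold of tensors of multilinear rank $\bs$ have this form \cite{KL}. If $P_n$ and $Q_n$ project onto $U_n$ and $W_n$, then $P_1\cdots P_N+\sum_nP_n^\perp Q_n$ projects onto $\sT$. The minima are therefore attained, by compactness.

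A tensor with all slices in $\sT$ is described by at most $(p+N)\prod_ns_n+(p+1)\sum_nI_ns_n$ numbers. A truncated Hot-SVD of size $\bs$ uses $p\prod_ns_n+p\sum_nI_ns_n$. The part $\Pi\cA$ is determined by $\Pi$ and $q$ linear combinations of the slices.

\begin{proposition}\label{prop:easy}
{\rm(i)} Every tangent-type space of size $\bs$ is contained in $\sM_{2\bs}$.

{\rm(ii)} For $Z\in\CC^{p\times p}$ we have $\tau_{\bs}(Z\cA)\le\|Z\|_2\,\tau_{\bs}(\cA)$. In particular, $\tau_{\bs}$ and $\tau_{\bs,q}$ are invariant under unitary transforms of the tubes.

{\rm(iii)} For every unitary $L$ we have $e_{2\bs}(\cA;L)\le\tau_{\bs}(\cA)$ and $\tau_{p\br,q}(\cA)\le e_{\br,q}(\cA;L)$.
\end{proposition}

\begin{proof}
(i) Elements of $\CC^{I_n}\otimes W_n$ have mode-$n$ rank at most $s_n$. All the other summands have their mode-$n$ fibers in $U_n$.

(ii) The projector onto $\sT$ commutes with $Z$.

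(iii) The first inequality follows from (i) and (ii). For the second, let $\Pi$ select the $q$ omitted slices of $L\cA$. Take $U_n$ to be the span of the mode-$n$ fibers of the best approximations of the other slices.
\end{proof}

We use two facts about Haar measure on the unitary group $\mathrm U(p)$.

\begin{theorem}[{\cite[Corollary 17]{MM}}]\label{thm:MM}
Let $V_1,\dots,V_k$ be independent Haar matrices in $\mathrm U(p)$. If $\psi:\mathrm U(p)^k\to\mathbb R$ is $\ell$-Lipschitz for the metric $(\sum_i\|V_i-V_i'\|^2)^{1/2}$, then for $t>0$,
\[
\PP\{\psi\ge\EE\psi+t\}\le\exp\bigl(-pt^2/(12\ell^2)\bigr).
\]
\end{theorem}

\begin{proposition}\label{prop:net}
Let $0<\eps\le1$. Every subset of the spectral unit ball of $\CC^{a\times b}$ contains an $\eps$-net for the spectral norm with at most $(3/\eps)^{2ab}$ points. If $\Theta,\Theta_0\in\CC^{p\times m}$ have orthonormal columns and $L$ is Haar distributed, then
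\[
\PP\{\|L\Theta-\Theta_0\|_2\le\eps\}\ge(\eps/3)^{2mp}.
\]
\end{proposition}

\begin{proof}
By comparison of volumes, a maximal $\eps$-separated subset has at most $(1+2/\eps)^{2ab}$ points. Apply this to the $p\times m$ matrices with orthonormal columns. The balls of radius $\eps$ about the net points cover this set. By unitary invariance, each has the same probability as the ball about $\Theta_0$.
\end{proof}

\section{Balanced Weights for Tubal Tensors}\label{sec:weights}

We relax the projectors $P_n^\perp$, $Q_n^\perp$ and $\Pi^\perp$ to positive semidefinite contractions.

\begin{definition}
A system of weights of size $(\bs,q)$ consists of Hermitian operators $R_n$ on mode $n$, $S_n$ on the modes $\hn$, and $R_0$ on mode $0$, all between $0$ and $I$, such that
\[
\tr(I-R_n)\le s_n,\qquad\tr(I-S_n)\le s_n,\qquad\tr(I-R_0)\le q .
\]
With $Y_n=I-R_n$ and $Y_{\hn}=\prod_{l\in\hn}Y_l$, we define
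\[
\Phi_{nn}=R_n^{1/2}S_n^{1/2}Y_{\hn}^{1/2},\qquad
\Phi_{nm}=R_n^{1/2}R_m^{1/2}\prod_{1\le l<m,\ l\ne n}Y_l^{1/2}\quad(n<m),
\]
and
\[
\cB_{nm}=\Phi_{nm}R_0^{1/2}\cA,\qquad \mu=\sum_{n\le m}\|\cB_{nm}\|^2 .
\]
\end{definition}

For $q=0$ we necessarily have $R_0=I$. Let $\mathbb K=\bigoplus_{n\le m}\HH$, and define $\Phi:\HH\to\mathbb K$ by $\Phi X=(\Phi_{nm}X)_{n\le m}$. Then $\cB=\Phi R_0^{1/2}\cA$ has slices $B^{(k)}\in\mathbb K$, and $\|\cB\|^2=\mu$.

\begin{proposition}\label{prop:round}
For every system of weights of size $(\bs,q)$, the map $\Phi$ is a contraction and $\tau_{\bs,q}(\cA)^2\le\mu$.
\end{proposition}

\begin{proof}
Expand $\prod_l(Y_l+R_l)$, and group the terms with at least two factors $R$ by the positions of the first two. This gives
\begin{equation}\label{eq:partition}
I=\prod_lY_l+\sum_nR_nY_{\hn}+\sum_{n<m}R_nR_m\prod_{l<m,\ l\ne n}Y_l .
\end{equation}
Since $\Phi_{nn}^H\Phi_{nn}\preceq R_nY_{\hn}$, we obtain $\sum_{n\le m}\Phi_{nm}^H\Phi_{nm}\preceq I$.

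For an integer $t$, the polytope $\{y\in[0,1]^d:\sum_iy_i\le t\}$ has only $0/1$ vertices. So a positive semidefinite contraction of trace at most $t$ is the mean of a random projector of rank at most $t$. Choose independent random projectors $P_n,Q_n,\Pi$, of ranks at most $s_n,s_n,q$, with
\[
\EE P_n=Y_n,\qquad\EE Q_n=I-S_n,\qquad\EE\Pi=I-R_0 .
\]
Let $P_{\hn}=\prod_{l\in\hn}P_l$, and let $Y_{\hn}^{-1/2}$ denote the pseudoinverse of $Y_{\hn}^{1/2}$. Since $\EE P_{\hn}=Y_{\hn}$, the projector $P_{\hn}$ vanishes on $\ker Y_{\hn}$ almost surely. Thus $P_{\hn}Y_{\hn}^{-1/2}Y_{\hn}^{1/2}=P_{\hn}$.

Put $\cA'=\Pi^\perp\cA$ and
\[
\mathcal X=P_1\cdots P_N\cA'+\sum_nP_n^\perp P_{\hn}Y_{\hn}^{-1/2}Q_nY_{\hn}^{1/2}\cA' .
\]
The slices of $\mathcal X$ lie in the tangent-type space with $U_n=\ran P_n$ and $W_n=\ran(P_{\hn}Y_{\hn}^{-1/2}Q_n)$. Using \eqref{eq:partition} with $P_l$ in place of $Y_l$, we find
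\[
\cA'-\mathcal X=\sum_nP_n^\perp P_{\hn}Y_{\hn}^{-1/2}Q_n^\perp Y_{\hn}^{1/2}\cA'
+\sum_{n<m}P_n^\perp P_m^\perp\prod_{l<m,\ l\ne n}P_l\,\cA' ,
\]
and all these terms are mutually orthogonal.

By independence, the term indexed by $n<m$ has expected squared norm $\|\cB_{nm}\|^2$. For the term indexed by $n$, first average over $P_1,\dots,P_N$, using $Y_{\hn}^{-1/2}(\EE P_{\hn})Y_{\hn}^{-1/2}\preceq I$. Its expected squared norm is then at most
\[
\EE\|R_n^{1/2}Q_n^\perp Y_{\hn}^{1/2}\Pi^\perp\cA\|^2=\|\cB_{nn}\|^2 .
\]
Hence $\tau_{\bs,q}(\cA)^2\le\EE\|\cA'-\mathcal X\|^2\le\mu$.
\end{proof}

We now choose the weights so that $\cB$ has no dominant direction in any mode.

\begin{definition}
Associate with $R_n$, $S_n$ and $R_0$ the Gram operators
\[
G_n=\sum_{m\ge n}\Gamma_n(\cB_{nm})+\sum_{l<n}\Gamma_n(\cB_{ln}),\qquad
G_n'=\Gamma_{\hn}(\cB_{nn}),\qquad
G_0=\sum_{n\le m}\Gamma_0(\cB_{nm}).
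\]
The weights are balanced for $\cA$ if
\[
s_n\|G_n\|_2\le\tr G_n,\qquad s_n\|G_n'\|_2\le\tr G_n',\qquad q\|G_0\|_2\le\tr G_0=\mu .
\]
\end{definition}

\begin{proposition}\label{prop:balance}
Every tubal tensor has balanced weights of every size $(\bs,q)$.
\end{proposition}

\begin{proof}
If $q=0$, fix $R_0=I$ and do not treat it as a variable. Let all the other weights vary over the positive semidefinite contractions, without trace constraints. This is a compact convex set.

Let $K$ be one of the variables, let $t\ge1$ be its trace bound, and let $G$ be its Gram operator. In each tensor $\cB_{nm}$ contributing to $G$, the factor $K^{1/2}$ can be moved to the far left. By \eqref{eq:gram},
\[
G=K^{1/2}\Sigma K^{1/2},
\]
where $\Sigma\succeq0$ is a continuous function of the weights.

Fix $\eta>0$, and let $\lambda>0$ solve
\[
\tr\bigl(\Sigma(\lambda I+\Sigma)^{-1}\bigr)+\eta/\lambda=t .
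\]
The left side is jointly continuous, and it decreases strictly from $\infty$ to $0$ in $\lambda$. So $\lambda$ is unique and depends continuously on $\Sigma$. The map that simultaneously replaces each $K$ by the corresponding $\lambda(\lambda I+\Sigma)^{-1}$ has a fixed point, by Brouwer's theorem. At this point $I-K=\Sigma(\lambda I+\Sigma)^{-1}$ and $G=\lambda(I-K)$. Therefore
\[
\tr(I-K)\le t,\qquad t\|G\|_2\le t\lambda=\tr G+\eta .
\]
Now let $\eta\to0$ along a sequence for which the weights converge.
\end{proof}

Each $\cB_{nm}$ contributes to exactly two of the operators $G_1,\dots,G_N,G_1',\dots,G_N'$. For balanced weights with $\bs=\gamma\br$, this gives
\begin{equation}\label{eq:budget}
\sum_{n=1}^Nr_n\bigl(\|G_n\|_2+\|G_n'\|_2\bigr)\le\frac{2\mu}{\gamma}.
\end{equation}

To measure correlation with low-rank tensors, define a seminorm on $\mathbb K$ by
\[
|b|_{\br}=\sup\{|\langle\Phi X,b\rangle|:X\in\sM_{\br},\ \|\Phi X\|\le1\}.
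\]
Since $\Phi\sM_{\br}$ is invariant under scalar multiplication,
\begin{equation}\label{eq:pyth}
\dist(b,\Phi\sM_{\br})^2=\|b\|^2-|b|_{\br}^2 .
\end{equation}

\begin{definition}
A random vector $\xi\in\CC^p$ is $\kappa$-mixing if, for all $M\in\CC^{p\times p}$,
\begin{equation}\label{eq:mixing}
\EE|\xi^HM\xi-\tr M|^2\le\kappa\|M\|^2 .
\end{equation}
A random unitary matrix is $\kappa$-mixing if $\sqrt p$ times a uniformly chosen row is $\kappa$-mixing.
\end{definition}

For $\xi$ uniform on the complex sphere of radius $\sqrt p$, the left side of \eqref{eq:mixing} equals $(p\|M\|^2-|\tr M|^2)/(p+1)$. So a Haar matrix is $1$-mixing.

The next proposition is the main estimate. We write $B(x)=\sum_kx_kB^{(k)}$ for $x\in\CC^p$.

\begin{proposition}\label{prop:key}
Let $\gamma$ be a positive integer, and let the weights be balanced of size $(\gamma\br,q)$.

{\rm(i)} For every $x\in\CC^p$ we have $|B(x)|_{\br}^2\le(2\mu/\gamma)\|x\|^2$.

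{\rm(ii)} If $\xi$ is $\kappa$-mixing, then
\[
\EE|B(\xi)|_{\br}^2\le\Bigl(\frac2\gamma+\sqrt{\frac{2\kappa}{\gamma}}\Bigr)\mu .
\]
If $\sum_kB^{(k)}=0$, it suffices that \eqref{eq:mixing} hold for the matrices whose entries sum to zero.
\end{proposition}

\begin{proof}
For $b=(b_{nm})\in\mathbb K$, place the mode-$n$ unfoldings of $b_{nn},\dots,b_{nN}$ side by side:
\[
b_n=\bigl[(b_{nn})_{(n)}\ \ (b_{n,n+1})_{(n)}\ \cdots\ (b_{nN})_{(n)}\bigr].
\]
Let $X\in\sM_{\br}$. Each $\Phi_{nm}$ is the product of $R_n^{1/2}$ and an operator on the modes $\hn$. So $(\Phi X)_n$ equals $R_n^{1/2}X_{(n)}$ times a matrix, and its rank is at most $r_n$. Let $b_n\mapsto b_nQ_n^X$ project every row onto the row space of $(\Phi X)_n$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:corr}
|\langle\Phi X,b\rangle|^2\le\|\Phi X\|^2\sum_n\|b_nQ_n^X\|^2 .
\end{equation}

We claim that, for every $X\in\sM_{\br}$,
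\begin{equation}\label{eq:mean}
\sum_n\sum_k\|B_n^{(k)}Q_n^X\|^2\le\frac{2\mu}{\gamma}.
\end{equation}
Regard the rows of a mode-$n$ unfolding as tensors on the modes $\hn$. Let $E_n$ be the projector on these modes onto the row space of $(\Phi_{nn}X)_{(n)}$. Let $F_m$ be the projector on mode $m$ onto $\ran(R_m^{1/2}X_{(m)})$. Their ranks are at most $r_n$ and $r_m$, and $F_m\Phi_{nm}X=\Phi_{nm}X$ for every $n<m$.

The row space of $(\Phi X)_n$ is thus contained in the range of $E_n\oplus F_{n+1}\oplus\cdots\oplus F_N$. So the left side of \eqref{eq:mean} is at most
\[
\sum_n\|E_n\cB_{nn}\|^2+\sum_m\sum_{n<m}\|F_m\cB_{nm}\|^2
\le\sum_n\tr(E_nG_n')+\sum_m\tr(F_mG_m).
\]
Here we used that $F_m$ does not depend on $n$. The claim now follows from \eqref{eq:budget}.

Part (i) follows from \eqref{eq:corr}, \eqref{eq:mean} and the inequality $\|B(x)_nQ_n^X\|^2\le\|x\|^2\sum_k\|B_n^{(k)}Q_n^X\|^2$.

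For (ii), let
\[
\Delta_n=\sum_{k,l}(\overline{\xi_k}\xi_l-\delta_{kl})\,B_n^{(k)H}B_n^{(l)},
\]
which does not depend on $X$. Then
\[
\|B(\xi)_nQ_n^X\|^2=\sum_k\|B_n^{(k)}Q_n^X\|^2+\tr(Q_n^X\Delta_n),\qquad \tr(Q_n^X\Delta_n)\le\sqrt{r_n}\,\|\Delta_n\| .
\]
Taking the supremum over $X$ in \eqref{eq:corr} gives
\begin{equation}\label{eq:fluct}
|B(\xi)|_{\br}^2\le\frac{2\mu}{\gamma}+\sum_n\sqrt{r_n}\,\|\Delta_n\| .
\end{equation}

Every entry of $\Delta_n$ has the form $\xi^HM\xi-\tr M$. If $\sum_kB^{(k)}=0$, the entries of each such $M$ sum to zero. Put $\mu_n=\sum_{m\ge n}\|\cB_{nm}\|^2$. The matrix $\sum_kB_n^{(k)}B_n^{(k)H}$ has trace $\mu_n$ and is dominated by $G_n$. Hence \eqref{eq:mixing} yields
\[
\EE\|\Delta_n\|^2\le\kappa\sum_{k,l}\|B_n^{(k)H}B_n^{(l)}\|^2
=\kappa\Bigl\|\sum_kB_n^{(k)}B_n^{(k)H}\Bigr\|^2\le\kappa\|G_n\|_2\,\mu_n .
\]
Since $\sum_n\mu_n=\mu$, the Cauchy--Schwarz inequality and \eqref{eq:budget} give
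\[
\sum_n\sqrt{r_n}\,\EE\|\Delta_n\|\le\Bigl(\kappa\mu\sum_nr_n\|G_n\|_2\Bigr)^{1/2}\le\mu\sqrt{2\kappa/\gamma}.
\]
Together with \eqref{eq:fluct}, this proves (ii).
\end{proof}

For $Z\in\CC^{p\times p}$ with rows $z_1,\dots,z_p$, we shall use the seminorm
\[
f_{\br}(Z)=\Bigl(\sum_j|B(z_j)|_{\br}^2\Bigr)^{1/2}.
\]

\section{Hot-SVD under a Typical Transform}\label{sec:generic}

We can now compare the tubal format with the tangent-type format.

\begin{theorem}[Typical transforms]\label{thm:generic}
Let $\cA\in\CC_p^{I_1\times\cdots\times I_N}$, and let $\gamma$ be a positive integer.

{\rm(i)} For every unitary $L$ we have $e_{2\gamma\br}(\cA;L)\le\tau_{\gamma\br}(\cA)$.

{\rm(ii)} If $L$ is a $\kappa$-mixing random unitary matrix, then
\[
\EE\,e_{\br}(\cA;L)^2\ge\Bigl(1-\frac2\gamma-\sqrt{\frac{2\kappa}{\gamma}}\Bigr)\tau_{\gamma\br}(\cA)^2 .
\]

{\rm(iii)} If $L$ is Haar distributed, $0<\delta<1$ and $\gamma\ge50/\delta^2$, then
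\[
\PP\bigl\{e_{\br}(\cA;L)^2<(1-\delta)\,\tau_{\gamma\br}(\cA)^2\bigr\}\le e^{-\delta\gamma p/96}.
\]
\end{theorem}

\begin{proof}
Part (i) is in Proposition~\ref{prop:easy}. For the other parts, take balanced weights of size $(\gamma\br,0)$, so that $\cB=\Phi\cA$. By Proposition~\ref{prop:round}, $\mu\ge\tau_{\gamma\br}(\cA)^2$, and we may assume $\mu>0$. Since $\Phi$ is a contraction, \eqref{eq:pyth} gives, for every unitary $L$,
\begin{equation}\label{eq:lower}
e_{\br}(\cA;L)^2\ge\sum_j\dist\bigl((L\cB)^{(j)},\Phi\sM_{\br}\bigr)^2=\mu-f_{\br}(L)^2 .
\end{equation}
If $\xi$ is $\sqrt p$ times a uniformly chosen row of $L$, then $\EE f_{\br}(L)^2=\EE|B(\xi)|_{\br}^2$. Part (ii) is trivial when its coefficient is negative, and otherwise follows from Proposition~\ref{prop:key}(ii).

In (iii) we have $\kappa=1$ and $2/\gamma+\sqrt{2/\gamma}\le\delta/4$, so $\EE f_{\br}(L)\le\sqrt{\delta\mu}/2$. By Proposition~\ref{prop:key}(i), $f_{\br}$ is $\sqrt{2\mu/\gamma}$-Lipschitz. Theorem~\ref{thm:MM} with $t=\sqrt{\delta\mu}/2$ gives
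\[
\PP\{f_{\br}(L)^2\ge\delta\mu\}\le e^{-\delta\gamma p/96},
\]
and \eqref{eq:lower} completes the proof.
\end{proof}

For example, Haar measure and $\gamma=8$ give
\[
\max_Le_{16\br}(\cA;L)\le\tau_{8\br}(\cA)\le2\bigl(\EE\,e_{\br}(\cA;L)^2\bigr)^{1/2}.
\]
By Theorem~\ref{thm:WY}, the lower bounds also hold for the errors of both truncation algorithms of \cite{WY}. The upper bound holds for them with an extra factor $\sqrt N$.

Part (ii) also covers structured transforms. Let $F$ be the unitary DFT, and let $\Lambda$ be a diagonal matrix of independent uniform signs. The products of distinct pairs of signs are orthonormal, so $F\Lambda$ is $2$-mixing.

The next theorem concerns the t-product itself. It applies when the order of the slices carries no information, as in a shuffled collection of images.

\begin{theorem}[The t-product with randomly ordered slices]\label{thm:order}
Let $p\ge8$, let $\gamma$ be a positive integer, and let $P$ be a uniformly random $p\times p$ permutation matrix. Then
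\[
\EE\,e_{\br}(P\cA;F)^2\ge\Bigl(1-\frac2\gamma-\frac4{\sqrt\gamma}\Bigr)\tau_{(\gamma+1)\br}(\cA)^2 .
\]
\end{theorem}

\begin{proof}
We may assume that the coefficient is positive. Let $\bar A$ be the mean of the slices, and let $\cA^\circ$ have slices $\cA^{(k)}-\bar A$. The mean affects only frequency zero, so
\[
e_{\br}(P\cA;F)^2=e_{\br}(\cA^\circ;FP)^2+p\dist(\bar A,\sM_{\br})^2 .
\]
Take an optimal tangent-type space for $\cA^\circ$, and enlarge each $U_n$ by the mode-$n$ fibers of a best approximation of $\bar A$. Since the slices of $\cA^\circ$ sum to zero, this gives
\[
\tau_{(\gamma+1)\br}(\cA)^2\le\tau_{\gamma\br}(\cA^\circ)^2+p\dist(\bar A,\sM_{\br})^2 .
\]
We apply the proof of Theorem~\ref{thm:generic}(ii) to $\cA^\circ$. By the last sentence of Proposition~\ref{prop:key}, it suffices to verify \eqref{eq:mixing} with $\kappa=8$ when the entries of $M$ sum to zero.

Here $\xi_a=\omega^{j\pi(a)}$, where $\omega$ is a primitive $p$th root of unity, $j$ is uniform in $\mathbb Z_p$, and $\pi$ is a uniform bijection onto $\mathbb Z_p$. Therefore
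\[
\EE|\xi^HM\xi-\tr M|^2=\sum_{a\ne b}\sum_{a'\ne b'}w_{ab,a'b'}M_{ab}\overline{M_{a'b'}},
\]
where $w_{ab,a'b'}=\PP\{\pi(b)-\pi(a)=\pi(b')-\pi(a')\}$.

The diagonal entries of $w$ are $1$, and the others are at most $1/(p-3)$. Indeed, if $(a',b')=(b,a)$, at most one nonzero difference is allowed. In the remaining cases some index occurs only once, and the equation determines its image from the others.

All entries with $\{a,b\}\cap\{a',b'\}=\emptyset$ have a common value $\alpha$. Subtract $\alpha$ from every entry of $w$. The resulting symmetric matrix has at most $4p-7$ nonzero off-diagonal entries in each row, so its spectral norm is at most $1+(4p-7)/(p-3)\le6$. The constant part contributes
\[
\alpha\Bigl|\sum_{a\ne b}M_{ab}\Bigr|^2=\alpha|\tr M|^2\le\frac{p}{p-3}\|M\|^2\le2\|M\|^2 .
\]
Thus $\kappa=8$ is admissible.
\end{proof}

\begin{remark}\label{rem:credit}
For $N=2$ and zero error, the underlying structure goes back to Flanders \cite{Fl}: a linear space of complex matrices of maximal rank $r$ lies in the tangent space of the rank-$r$ matrices at any of its elements of rank $r$. For $N=2$, Theorem~\ref{thm:generic}(ii) is an inequality of the same kind as the lower noncommutative Khintchine inequalities \cite{HM,PR}, with a distance to low rank in place of a Schatten norm. Changes of density and fourth moment estimates are familiar from that subject. Our balancing is modeled on operator scaling \cite{Gu} and on the resolvent equation of \cite{HRS}. The step needed for higher order is to couple all the modes through \eqref{eq:partition}. Treating the unfoldings separately would add up $N$ errors, and would not give the inclusions $W_n\subset\bigotimes_{m\ne n}U_m$.
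\end{remark}

\section{The Inverse Theorem}\label{sec:inverse}

Theorem~\ref{thm:generic} handles rarer transforms by enlarging the rank. We now show that the rank can stay fixed, provided a few combinations of slices are set aside.

\begin{theorem}[Inverse theorem for tubal Tucker approximation]\label{thm:inverse}
There are absolute constants $c,C>0$ with the following property. Let $\cA\in\CC_p^{I_1\times\cdots\times I_N}$, let $q$ be an integer with $1\le q\le p/4$, let $0<\eps\le1$, and let $L$ be Haar distributed. Then for all $\br$ and $\bs$,
\begin{align}
\PP\bigl\{e_{\br,q}(\cA;L)<\eps\,\tau_{256\br,q}(\cA)\bigr\}&\le(C\eps)^{cqp},\label{eq:inv}\\
\PP\bigl\{e_{2\bs,q}(\cA;L)\le\tau_{\bs,q}(\cA)+\eps\|\cA\|\bigr\}&\ge(\eps/3)^{2qp}.\label{eq:conv}
\end{align}
In particular, \eqref{eq:inv} holds with $e_{\br}$ in place of $e_{\br,q}$.
\end{theorem}

\begin{proof}
We begin with \eqref{eq:conv}. Let $\Pi$ attain $\tau_{\bs,q}(\cA)$. By Proposition~\ref{prop:easy}(ii) we may take it of rank exactly $q$, say $\Pi=\Theta\Theta^H$. Let $\Theta_0$ consist of the first $q$ columns of $I$, and put $D=I-\Theta_0\Theta_0^H$. By Proposition~\ref{prop:net}, $\|DL\Pi\|_2\le\eps$ with probability at least $(\eps/3)^{2qp}$. On this event, write
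\[
DL\cA=DL\Pi^\perp\cA+DL\Pi\cA .
\]
The first term is within $\tau_{\bs,q}(\cA)$ of a tensor with slices in $\sM_{2\bs}$, and the second has norm at most $\eps\|\cA\|$. This proves \eqref{eq:conv}.

We turn to \eqref{eq:inv}. If $p\le256$, the event is empty by Proposition~\ref{prop:easy}(iii), so assume $p>256$. Take balanced weights of size $(256\br,q)$. Then $\mu\ge\tau_{256\br,q}(\cA)^2$. The event is empty if $\mu=0$, so we rescale $\cA$ to have $\mu=1$. Since $\tr G_0=1$ and $\|G_0\|_2\le1/q$,
\begin{equation}\label{eq:twonorms}
\|Z\cB\|\le\min\bigl\{\|Z\|_2,\ q^{-1/2}\|Z\|\bigr\}\qquad(Z\in\CC^{p\times p}).
\end{equation}
Define
\[
d_{\br}(Z)^2=\sum_j\dist\bigl(\Phi(Z\cA)^{(j)},\Phi\sM_{\br}\bigr)^2 .
\]
The functions $d_{\br}$ and $d_{2\br}$ are continuous and absolutely homogeneous, and they satisfy
\begin{align}
d_{2\br}(Z-Z')&\le d_{\br}(Z)+d_{\br}(Z'),\label{eq:sub}\\
|d_{\br}(Z'+ZR_0^{1/2})-d_{\br}(Z')|&\le\|Z\cB\|,\label{eq:lip}\\
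d_{2\br}(ZR_0^{1/2})^2&=\|Z\cB\|^2-f_{2\br}(Z)^2 .\label{eq:dpyth}
\end{align}
Inequality \eqref{eq:lip} also holds for $d_{2\br}$, and \eqref{eq:dpyth} is \eqref{eq:pyth} summed over the slices.

Fix a diagonal projector $D$ of rank $p-q$, and put $\phi(t)=\PP\{d_{\br}(DL)\le t\}$. We shall show that
\begin{equation}\label{eq:scale}
\phi(t/72)\le e^{-qp/6912}\,\phi(t)\qquad(0<t\le1/24).
\end{equation}

\emph{Step 1: a perturbation that preserves Haar measure.}
Let $\rho=t/3\le1/72$. Let $V$ be a Haar matrix independent of $L$, and set
\[
\Omega=V-V^H,\qquad L'=L\exp\bigl(\rho R_0^{1/2}\Omega R_0^{1/2}\bigr),\qquad K=DLR_0^{1/2}.
\]
The exponential is unitary and independent of $L$, so $L'$ is Haar distributed. Every nonconstant term of the exponential series ends in $R_0^{1/2}$, and $\|\Omega\|_2\le2$. Hence
\[
DL'=DL+(\rho K\Omega+E)R_0^{1/2},\qquad\|E\|_2\le e^{2\rho}-1-2\rho\le3\rho^2\le\rho/24 .
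\]
Suppose that $d_{\br}(DL')\le t/72=\rho/24$. Then \eqref{eq:twonorms} and \eqref{eq:lip} imply both $d_{\br}(DL)\le3\rho=t$ and
\begin{equation}\label{eq:star}
d_{\br}\bigl(DL+\rho K\Omega R_0^{1/2}\bigr)\le\rho/12 .
\end{equation}
So \eqref{eq:scale} follows if, for each fixed $L$, the probability of \eqref{eq:star} over $V$ is at most $e^{-qp/6912}$.

\emph{Step 2: comparison of two perturbations.}
Fix $L$. Let $V'$ be an independent copy of $V$, put $\Omega'=V'-V'^H$, and define
\[
\psi(V,V')=d_{2\br}\bigl(K(\Omega-\Omega')R_0^{1/2}\bigr).
\]
If both $V$ and $V'$ satisfy \eqref{eq:star}, then $\psi\le1/6$ by \eqref{eq:sub}. We show that this is unlikely.

The matrix $K$ is a contraction, and
\[
\beta:=\|K\|^2/p\ge\bigl(\tr D-\tr(I-R_0)\bigr)/p\ge1/2 .
\]
Each of $V,V^H,V',V'^H$ is Haar distributed, and $\EE[V^HK^HKV]=\beta I$. The cross terms between these four matrices have mean zero, by independence and by the invariance $V\mapsto\mathrm iV$. Hence
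\[
\EE\|K(\Omega-\Omega')\cB\|^2=4\beta .
\]

The $j$th row of $KV$ is uniform on the sphere whose radius is the norm of the $j$th row of $K$. Apply Proposition~\ref{prop:key}(ii) with rank $2\br$, $\gamma=128$ and $\kappa=1$. It gives $\EE f_{2\br}(KV)^2\le9\beta/64$. By Minkowski's inequality, $\EE f_{2\br}(K(\Omega-\Omega'))^2\le9\beta/4$. Now \eqref{eq:dpyth} yields
\[
\EE\psi^2\ge7\beta/4\ge7/8 .
\]

By \eqref{eq:twonorms} and \eqref{eq:lip}, $\psi$ is $\sqrt{8/q}$-Lipschitz on $\mathrm U(p)^2$. Theorem~\ref{thm:MM}, applied to $\pm\psi$, bounds each tail of $\psi-\EE\psi$ at distance $u$ by $e^{-qpu^2/96}$. Integrating gives $\operatorname{Var}\psi\le192/(qp)\le3/4$, and therefore $\EE\psi\ge8^{-1/2}>1/3$. Consequently
\[
\PP\{\psi\le1/6\}\le e^{-qp/3456}.
\]
The square of the probability of \eqref{eq:star} is at most this number. This proves \eqref{eq:scale}.

\emph{Step 3: iteration over scales.}
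From \eqref{eq:scale} we get $\phi(72^{-i}/24)\le e^{-iqp/6912}$ for all integers $i\ge0$. For $\eps\le1/24$, choose the largest $i$ with $72^{-i}/24\ge\eps$. Then $72^{-i}<1728\eps$, so
\[
\phi(\eps)\le(1728\,\eps)^{cqp},\qquad c=\frac1{6912\ln72}.
\]
For larger $\eps$ this bound is trivial.

Since $\Phi$ is a contraction, $e_{\br,q}(\cA;L)\ge\min_Dd_{\br}(DL)$. There are at most $2^p\le2^{qp}$ choices of $D$, and $\tau_{256\br,q}(\cA)\le1$. A union bound gives \eqref{eq:inv} with $C=1728\cdot2^{1/c}$.
\end{proof}

We have not optimized the constants. For $e_{\br}$ itself no union bound is needed, and $C=1728$ suffices.

\begin{remark}\label{rem:slice}
Fix an absolute $\eps_0\in(0,1]$ with $(C\eps_0)^c\le e^{-2}$. If $e_{\br}(\cA;L)\le\sigma$ on a set of transforms of measure at least $e^{-qp}$, then \eqref{eq:inv} forces
\[
\tau_{256\br,q}(\cA)\le\sigma/\eps_0 .
\]
This is the inverse statement announced in the introduction. Its closest algebraic relatives concern third-order tensors. If many combinations of their slices have exactly low rank, in the sense of analytic or geometric rank, then the slice rank is small \cite{AKZ,CM}. Theorem~\ref{thm:inverse} concerns approximation error and measure, and holds in every order.
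\end{remark}

\section{Computational Complexity of the Transform}\label{sec:comp}

The exceptional set in \eqref{eq:inv} is small enough to exclude all fast transforms at once. Let $\mathscr F_M$ be the set of products of $M$ unitary $p\times p$ matrices, each acting on only two coordinates. When $p$ is a power of two, the FFT shows that $F\in\mathscr F_M$ with $M=O(p\log p)$.

\begin{theorem}[Fast transforms in a random basis]\label{thm:fast}
Let $\cA\in\CC_p^{I_1\times\cdots\times I_N}$, $M\ge1$ and $0<\eta\le1$. Let $q$ be an integer with
\[
\frac{10M}{p}\ln\frac{Mp}{\eta}\le q\le\frac p4,\qquad q\ge1 .
\]
If $V$ is Haar distributed, then with probability at least $1-e^{-qp}$,
\[
e_{\br}(V\cA;L)\ge\eps_0\,\tau_{256\br,q}(\cA)-\eta\|\cA\|\qquad\text{for all }L\in\mathscr F_M,
\]
where $\eps_0$ is the absolute constant of Remark~\ref{rem:slice}.
\end{theorem}

\begin{proof}
For each of the $M$ factors, choose a pair of coordinates and a point of an $(\eta/M)$-net of $\mathrm U(2)$. By Proposition~\ref{prop:net}, this produces an $\eta$-net of $\mathscr F_M$ for the spectral norm. Since $p\ge4$, its size is at most
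\[
\bigl(p^2(3M/\eta)^8\bigr)^M\le(Mp/\eta)^{10M}\le e^{qp}.
\]
For each net point $L$, the matrix $LV$ is Haar distributed and $e_{\br}(V\cA;L)=e_{\br}(\cA;LV)$. By \eqref{eq:inv}, this error is less than $\eps_0\tau_{256\br,q}(\cA)$ with probability at most $e^{-2qp}$. Take a union bound over the net, and use
\[
|e_{\br}(V\cA;L)-e_{\br}(V\cA;L')|\le\|L-L'\|_2\,\|\cA\| .\qedhere
\]
\end{proof}

Here $L$ may be chosen with full knowledge of $V\cA$. For $M=O(p\log p)$, $\eta=p^{-O(1)}$ and large $p$, one can take $q=O(\log^2p)$.

\section{Examples}\label{sec:examples}

The examples below are exact computations. All modes have the same rank, which we write as a scalar, and $u_i$ denotes a standard basis vector.

\begin{example}[The tangent terms are needed]
Let $I_n=p+1$, with basis $u_0,\dots,u_p$, and let
\[
\cA^{(k)}=u_k\otimes u_0\otimes\cdots\otimes u_0+\cdots+u_0\otimes\cdots\otimes u_0\otimes u_k .
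\]
Then $\tau_1(\cA)=0$, so Hot-SVD of size $2$ is exact for every unitary transform. On the other hand, $\|\cA\|^2=Np$ and $\Gamma_1(\cA)=\diag((N-1)p,1,\dots,1)$. Any ordinary Tucker approximation with mode-$1$ rank $s\le p$ therefore has squared error at least $p+1-s$. Thus HOSVD cannot replace the tangent-type format in Theorem~\ref{thm:generic}.
\end{example}

\begin{example}[The exponents are optimal]\label{ex:sharp}
Let $m\le p$ and $I_n=mr$. Put
\[
\cA^{(k)}=\sum_{i=(k-1)r+1}^{kr}u_i^{\otimes N}\quad(k\le m),\qquad\cA^{(k)}=0\quad(k>m).
\]
Then $\|\cA\|^2=mr$ and $e_r(\cA;I)=0$. We claim that
\begin{equation}\label{eq:example}
\tau_{s,q}(\cA)^2\ge(m-q)r-2s .
\end{equation}
Since $\|\Gamma_0(\cA)\|_2=r$, the tensor $\cA'=\Pi^\perp\cA$ has squared norm at least $(m-q)r$ whenever $\rank\Pi\le q$. Also $\Gamma_1(\cA')\preceq I$ and $\Gamma_{\widehat1}(\cA')\preceq I$. Let $P_1$ and $Q_1$ project onto $U_1$ and $W_1$. The projector $P_1^\perp Q_1^\perp\succeq I-P_1-Q_1$ annihilates $\sT$, and $\|P_1^\perp Q_1^\perp\cA'\|^2\ge\|\cA'\|^2-2s$. This proves \eqref{eq:example}.

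Now suppose $p\ge2q+4\gamma$ and take $m=2q+4\gamma$. Then $\tau_{\gamma r,q}(\cA)^2\ge\|\cA\|^2/2$. If the first $m$ columns of $L$ are within $3\eps/5$ of those of $I$ in spectral norm, then $e_r(\cA;L)\le3\eps\|\cA\|/5$. Proposition~\ref{prop:net} gives, for Haar $L$ and $0<\eps\le1$,
\[
\PP\bigl\{e_r(\cA;L)<\eps\,\tau_{\gamma r,q}(\cA)\bigr\}\ge(\eps/5)^{(4q+8\gamma)p}.
\]
With $q=0$ and $\eps=\sqrt{1-\delta}$, this shows that the order $\gamma p$ in Theorem~\ref{thm:generic}(iii) is optimal for fixed $\delta$ and $p\ge4\gamma$. With $\gamma=256$, it shows that \eqref{eq:inv} is optimal up to the values of $c$ and $C$ when $p\ge2q+1024$.
\end{example}

\begin{example}[Exceptional transforms and the loss $\delta$ are unavoidable]
Take $m=p$ in Example~\ref{ex:sharp}. For any prescribed unitary $L_0$, the tensor $L_0^H\cA$ has $e_r(L_0^H\cA;L_0)=0$, while
\[
\tau_{\gamma r,q}(L_0^H\cA)^2\ge\Bigl(1-\frac{q+2\gamma}{p}\Bigr)\|\cA\|^2 .
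\]
So a transform aligned with the data can do far better than the tangent-type format.

Now let $r=1$ as well. Keeping the largest entry of each transformed slice gives $e_1(\cA;L)^2\le p-\sum_j\max_k|L_{jk}|^2$. For Haar $L$, the squared moduli in a row are uniform on the simplex, and their maximum has mean $p^{-1}\sum_{k\le p}1/k$. Hence
\[
\EE\,e_1(\cA;L)^2\le p-\ln p,\qquad\tau_\gamma(\cA)^2\ge p-2\gamma .
\]
Taking $p>e^{2\gamma}$ shows that the coefficient in Theorem~\ref{thm:generic}(ii) cannot be replaced by $1$ for any fixed $\gamma$.
\end{example}

\section{Conclusions}\label{sec:con}

We have separated the compression achieved by Hot-SVD into a part shared by all unitary transforms and a part that requires a special one. Up to constant factors in the ranks, the shared part is approximation of all slices in one tangent-type space. A set of transforms of measure $e^{-qp}$, with $1\le q\le p/4$, adds no more than what is gained by storing $q$ combinations of slices, up to absolute constants in rank and error. None of the constants depends on the order of the tensor.

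Two questions remain open. The balanced weights come from Brouwer's theorem, and we have not given an algorithm with a running time bound that attains the same constants. We also do not know the optimal dependence of $\gamma$ on $\delta$ in Theorem~\ref{thm:generic}.

\end{document}
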